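# The Step Size at Which Targeted Adversarial Attacks Become Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the targeted iterative fast gradient sign method (IFGSM) on a linear layer followed by softmax. Suppose that the logit differences between the target and the other classes have $\ell_1$ weight norm at most $R$, and that some direction in the unit $\ell_\infty$ ball raises all of them at rate at least $\gamma$. We prove that the attack is guaranteed to reach the target if and only if its step size is below $\epsilon^*=R^{-1}\ln\frac{R+\gamma}{R-\gamma}$. For every rational step size above $\epsilon^*$, however close, there is a fixed net on which it is undecidable whether the attack succeeds from a given input. For the clipped attack, the same question is PSPACE-hard, and success can take exponentially many iterations. In all the hard instances, an adversarial example lies within one step of the input.

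## 1. Introduction

Small perturbations of an image can change the label that a neural net assigns to it [17]. The standard way to find them is to move along the sign of a gradient, either once (FGSM [6]) or repeatedly (IFGSM [10], and its projected form PGD [11]).

Dou, Osher and Wang [4] found an asymmetry between the two uses of this step. For a linear layer followed by softmax, an untargeted step never lowers the loss, whatever its size $\epsilon$ [4, Theorem 3.1]. Their guarantee for a targeted step needs an upper bound on $\epsilon$, which depends on the image and vanishes when a partial derivative does [4, Theorem 4.1]. In their experiments, the targeted success rate falls once $\epsilon$ is large, but rises with the number of iterations. This suggests a question. *How large can the step be before iterating no longer guarantees the target, and can one tell, beyond that point, whether more iterations will help?*

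Convergence of steepest descent and sign descent with suitably small steps has been studied in, e.g., [7, 18]. Ordinary gradient descent minimizes the logistic loss on separable data at every constant step size [19]. Sign methods and their relatives can fail on convex problems [8, 15], and Doldo et al. [3] observe that PGD often cycles, which they use as a stopping rule. On the computational side, piecewise affine maps can simulate Turing machines [9, 13], and so can replicator dynamics [1]. The closest result we know is due to Chatziafratis, Roughgarden and Wang [2]. They show that online gradient descent can carry out polynomial-space computations when it is fed a designed sequence of training examples.

In this paper, we answer both parts of the question. The exact limit is $\epsilon^*$ (Theorems 3.1 and 3.2). Immediately above it, success is PSPACE-hard to predict for the clipped attack (Theorem 5.1) and undecidable for the unclipped one (Theorem 5.2). In contrast to [2], there is only one loss, which is smooth and convex, and the step exceeds a provably convergent one by an arbitrarily small factor. The sufficiency of $\epsilon<\epsilon^*$ is an adaptation of the classical boosting estimate [5, 16]. To our knowledge, its sharpness and the two hardness theorems are new. The constructions use Minsky's counter machines [12], and the idea, familiar from Hopfield nets [14], that a clock can make a symmetric system compute.

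Section 2 fixes notation and Section 3 determines the threshold. Section 4 shows that above the threshold one net can imitate two alternating losses. Section 5 programs these losses, and Section 6 concludes.

## 2. The Targeted Attack

Consider the net $\hat y=\mathrm{softmax}(Wx)$, where $W\in\mathbb R^{k\times n}$ has rows $w_1,\dots,w_k$. Fix a target class $t$. For $j\ne t$ let $u_j=w_t-w_j$, and put
$$
\Phi(x)=\sum_{j\ne t}e^{-u_j\cdot x},\qquad q_j(x)=\frac{e^{-u_j\cdot x}}{\Phi(x)},\qquad g(x)=\sum_{j\ne t}q_j(x)u_j=-\nabla\ln\Phi(x).
$$
Then $\hat y_t=1/(1+\Phi)$, and the cross entropy loss of the target is $\ln(1+\Phi)$. The targeted IFGSM is therefore
$$
x^{(m+1)}=x^{(m)}+\epsilon\,\mathrm{sign}\,g(x^{(m)}),\qquad x^{(0)}=x, \tag{2.1}
$$
with $\mathrm{sign}\,0=0$. The *clipped* attack projects each iterate onto the $\ell_\infty$ ball of radius $\epsilon_{\max}$ about $x$. As in the analysis of [4], pixel values are unrestricted. Section 5.3 restores the range $[0,1]$ for the clipped attack.

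Let $D(x)=\min_{j\ne t}u_j\cdot x$. The point $x$ is classified as $t$ if $D(x)>0$, and the attack *succeeds* if some iterate is classified as $t$. Note that
$$
e^{-D}\le\Phi\le(k-1)e^{-D}. \tag{2.2}
$$

For $0<\gamma<R$, we call $(W,t)$ an *$(R,\gamma)$-net* if there is a vector $v$ with $\|v\|_\infty\le1$ such that
$$
\|u_j\|_1\le R\quad\text{and}\quad u_j\cdot v\ge\gamma\qquad\text{for all }j\ne t.
$$
Every net that predicts $t$ somewhere has this form for some $R$ and $\gamma$, and $v$ can be found by linear programming. Define
$$
\epsilon^*=\frac1R\ln\frac{R+\gamma}{R-\gamma}.
$$

## 3. Analysis of the Step Size

### 3.1. Case 1. Steps below the threshold

**Theorem 3.1.** *Let $0<\epsilon<\epsilon^*$. For every $(R,\gamma)$-net and every input $x$,*
$$
\Phi(x^{(m)})\le\chi^m\,\Phi(x),\qquad\text{where }\ \chi=\cosh(\epsilon R)-\frac\gamma R\sinh(\epsilon R)<1.
$$
*In particular, the attack (2.1) succeeds and $\hat y_t\to1$.*

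*Proof.* Let $s=\mathrm{sign}\,g(x)$. Since $u_j\cdot s\in[-R,R]$, convexity gives
$$
e^{-\epsilon u_j\cdot s}\le\cosh(\epsilon R)-\frac{u_j\cdot s}{R}\sinh(\epsilon R).
$$
Moreover, $\sum_jq_j\,u_j\cdot s=\|g\|_1\ge g\cdot v\ge\gamma$. Averaging the displayed inequality with weights $q_j$ yields $\Phi(x+\epsilon s)\le\chi\Phi(x)$. Finally, $\chi<1$ is equivalent to $\tanh(\epsilon R/2)<\gamma/R$, that is, to $\epsilon<\epsilon^*$. ∎

### 3.2. Case 2. Steps at or above the threshold

**Theorem 3.2.** *There is an $(R,\gamma)$-net with three pixels and four classes such that, for every $\epsilon\ge\epsilon^*$, the attack (2.1) fails from some input.*

*Proof.* Let $\alpha=(R+\gamma)/2$ and $\beta=(R-\gamma)/2$. Take
$$
u_1=(\alpha,-\beta,0),\qquad u_2=(-\beta,\alpha,0),\qquad u_3=(-\beta/2,-\beta/2,\alpha),
$$
and $v=(1,1,1)$. Choose $M>0$ with $\gamma e^{\gamma M}>\beta/2$. At $x=(-M-\epsilon/2,\,-M+\epsilon/2,\,x_3)$ with $x_3\ge0$, the three terms of $\Phi$ are
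$$
e_1=e^{\gamma M+\epsilon R/2},\qquad e_2=e^{\gamma M-\epsilon R/2},\qquad e_3=e^{-\beta M-\alpha x_3}\le1.
$$
We have
$$
\Phi g=\big(\alpha e_1-\beta e_2-\tfrac\beta2e_3,\ \ -\beta e_1+\alpha e_2-\tfrac\beta2e_3,\ \ \alpha e_3\big).
$$
The first entry is positive by the choice of $M$. The second is negative because $e_1/e_2=e^{\epsilon R}\ge\alpha/\beta$. Hence the step exchanges $x_1$ and $x_2$ and increases $x_3$. By symmetry, so does every later step. Thus $D(x^{(m)})=-\gamma M-\epsilon R/2<0$ for all $m$. ∎

The oscillation of the first two pixels will serve as our clock.

## 4. One Net That Alternates Between Two Losses

From now on, $R$, $\gamma$ and $\epsilon>\epsilon^*$ are fixed rationals. In this section and in all remaining proofs we take $\epsilon=1$. This loses nothing, because we can replace $x,W,R,\gamma$ by $x/\epsilon,\epsilon W,\epsilon R,\epsilon\gamma$.

The hypothesis now reads $e^R>(R+\gamma)/(R-\gamma)$. By continuity, we can fix rationals $\alpha>\beta>0$ and $\tau>0$ with
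$$
\alpha-\beta=\gamma,\qquad\alpha+\beta+2\tau=R,\qquad\lambda:=e^{\alpha+\beta}>\alpha/\beta. \tag{4.1}
$$
The clock uses weight $\alpha+\beta$, so the whole computation must fit into the remaining weight $2\tau$. This is possible because a sign step ignores the size of a partial derivative.

Call a pair of functions $F_0,F_1$ on $\mathbb R^d$ *admissible* if
$$
F_i(z)=\sum_{j=1}^KA_{ij}\,e^{p_j\cdot z},\qquad A_{ij}>0,\qquad\lambda^{-1}<\frac{A_{0j}}{A_{1j}}<\lambda,
$$
where the common exponents $p_j$ are rational and $\|p_j\|_1\le\tau$. Repeated exponents are allowed.

An *orbit with bound $B\ge1$* is a sequence $z^{(0)},z^{(1)},\dots$ such that, for every $m$ and with $i=m\bmod2$,
$$
z^{(m+1)}=z^{(m)}-\mathrm{sign}\,\nabla F_i(z^{(m)}),\qquad F_i(z^{(m)})\le B,\qquad\min_l|\partial_lF_i(z^{(m)})|\ge1/B.
$$

**Theorem 4.1.** *Fix an admissible pair, a bound $B$, and a rational vector $\ell$ with $\|\ell\|_1\le2$. There are a rational $(R,\gamma)$-net with $2K+3$ classes and $n=d+2K+3$ pixels, a rational affine map $\iota:\mathbb R^d\to\mathbb R^n$, and numbers $\rho>0$ and $0<\omega\le\gamma/2$ with the following property. For every orbit with bound $B$ and every input $x$ with $\|x-\iota(z^{(0)})\|_\infty\le\rho$, the iterates (2.1) satisfy, for all $m$,*
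$$
|D(x^{(m)})-\omega\,\ell\cdot z^{(m)}|\le\omega/2, \tag{4.2}
$$
$$
\|x^{(m)}-x\|_\infty\le\max\{1,\|z^{(m)}-z^{(0)}\|_\infty\}. \tag{4.3}
$$

*Proof.* **Step 1. The clock.** Put
$$
P=\frac{\lambda F_0-F_1}{\lambda^2-1},\qquad Q=\frac{\lambda F_1-F_0}{\lambda^2-1}.
$$
By admissibility, both are sums of $K$ exponentials with positive coefficients. They satisfy $\lambda P+Q=F_0$ and $P+\lambda Q=F_1$, so $0<P,Q\le B$ along the orbit.

By (4.1), we can choose $C\ge B$ with $(\beta\lambda-\alpha)C\ge\alpha B+1$. For $\xi\in\mathbb R^2$ define
$$
\Psi(\xi,z)=\frac{e^{-\alpha\xi_1+\beta\xi_2}\,(C+P(z))+e^{\beta\xi_1-\alpha\xi_2}\,(C+Q(z))}{C\sqrt\lambda}.
$$
This is a sum of $K'=2K+2$ positive exponentials.

Let $\xi^{(m)}=(-1)^m(-\frac12,\frac12)$ and $X^{(m)}=(\xi^{(m)},z^{(m)})$. For even $m$, put $Y=(\lambda+1)C+F_0(z^{(m)})$, so that $Y\le(\lambda+2)C$. At $X^{(m)}$ we have
$$
\begin{aligned}
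Y\,\partial_{\xi_1}\ln\Psi&=-\alpha\lambda(C+P)+\beta(C+Q)\le-1,\\
Y\,\partial_{\xi_2}\ln\Psi&=\beta\lambda(C+P)-\alpha(C+Q)\ge1,\\
Y\,\nabla_z\ln\Psi&=\nabla F_0.
\end{aligned}
$$
The second inequality follows from the choice of $C$. The first follows from the second because $\alpha>\beta$. For odd $m$, exchange $\xi_1$ with $\xi_2$, $P$ with $Q$, and $F_0$ with $F_1$. Therefore
$$
X^{(m+1)}=X^{(m)}-\mathrm{sign}\,\nabla\ln\Psi(X^{(m)}),
$$
and all these partial derivatives have absolute value at least $\Delta=1/((\lambda+2)BC)$. Since $P,Q\le C$, the largest of the $K'$ terms of $\Psi(X^{(m)})$ is exactly $1$.

**Step 2. The output.** Choose a rational $\omega$ with $0<\omega\le\min\{\Delta/4,\tau/2,\gamma/2\}$, and write
$$
e^{-\omega\ell\cdot z}\,\Psi(X)=\sum_{j=1}^{K'}e^{-U_j\cdot X-\theta_j}. \tag{4.4}
$$
The new factor changes each logarithmic derivative by at most $\Delta/2$. So at $X^{(m)}$ these derivatives keep their signs and have absolute value at least $\Delta/2$. Also,
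$$
\min_j\,(U_j\cdot X^{(m)}+\theta_j)=\omega\,\ell\cdot z^{(m)}. \tag{4.5}
$$
Each $U_j$ is rational and begins with $(\alpha,-\beta)$ or $(-\beta,\alpha)$. Its remaining part has $\ell_1$ norm at most $2\tau$.

**Step 3. Removing the biases $\theta_j$.** We replace the pixel $\xi_1$ by $K'$ pixels. Choose a rational $\zeta$ with $0<\zeta\le\min\{\frac12,\Delta/(8K'\alpha)\}$, and let
$$
\Pi=\frac{1-\zeta}{K'}\mathbf 1\mathbf 1^T+\zeta I,\qquad u_j=(U_{j1}\Pi_{j1},\dots,U_{j1}\Pi_{jK'},\,U_{j2},U_{j3},\dots).
$$
Take $w_t=0$ and $w_j=-u_j$. The rows of $\Pi$ are positive and sum to $1$, so $\|u_j\|_1\le R$. Let $v$ equal $1$ on the new pixels and on $\xi_2$, and $0$ elsewhere. Then $u_j\cdot v=\alpha-\beta=\gamma$, so we have an $(R,\gamma)$-net.

The matrix $\Pi$ is invertible and $U_{j1}\ne0$. Let $o$ solve $(\Pi o)_j=\theta_j/U_{j1}$ for all $j$, and put
$$
\tilde X^{(m)}=(\xi_1^{(m)}\mathbf 1+o,\ \xi_2^{(m)},\ z^{(m)}).
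$$
Then $u_j\cdot\tilde X^{(m)}=U_j\cdot X^{(m)}+\theta_j$, so the weights $q_j(\tilde X^{(m)})$ are the normalized terms of (4.4). On the pixels $\xi_2$ and $z$, the logarithmic derivatives are therefore unchanged. On the $l$-th new pixel,
$$
g_l=\frac{1-\zeta}{K'}\sum_jq_jU_{j1}+\zeta q_lU_{l1}.
$$
The first term has absolute value at least $\Delta/(4K')$, and the second at most $\Delta/(8K')$. So every new pixel moves as $\xi_1$ did. Hence $\tilde X^{(m)}$ obeys (2.1), and every entry of $g(\tilde X^{(m)})$ has absolute value at least $\Delta/(8K')$.

**Step 4. Perturbing the input.** Moving a point by at most $2\rho$ in $\ell_\infty$ multiplies each $q_j$ by a factor in $[e^{-4R\rho},e^{4R\rho}]$. It therefore changes each entry of $g$ by at most $R(e^{4R\rho}-1)$. Choose $\rho$ so that
$$
R(e^{4R\rho}-1)<\Delta/(8K')\qquad\text{and}\qquad2R\rho\le\omega/2.
$$
Let $o'$ be rational with $\|o'-o\|_\infty\le\rho$, and define $\iota(z)=(-\frac12\mathbf 1+o',\frac12,z)$.

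An input as in the theorem lies within $2\rho$ of $\tilde X^{(0)}$. By induction it takes the same steps, so $x^{(m)}-\tilde X^{(m)}$ is constant. This gives (4.3), and together with (4.5) it gives (4.2). ∎

In both applications below, $\ell\cdot z^{(0)}=-1$. Then (4.2) implies
$$
D(x)<0,\qquad D(x+v)\ge\gamma-\tfrac32\omega>0. \tag{4.6}
$$
So the input is not classified as $t$, but a single step along $v$ would succeed.

## 5. Targeted IFGSM Above the Threshold

We store a word $s\in\{\pm1\}^r$ in two registers $a,b\in\mathbb R^r$, as $(s,0)$ at even times and as $(0,s)$ at odd times. Each step clears one register and writes the next word into the other. We identify a function on $\{\pm1\}^r$ with its multilinear extension.

For a rational $\delta>0$ and a set $I\subseteq\{1,\dots,r\}$, define
$$
T(y)=\frac{\tanh(\delta y)}{\tanh\delta},\qquad H_I(a,b)=\prod_{i\in I}\cosh(\delta a_i)\cosh(\delta b_i).
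$$
We apply $T$ coordinatewise. It fixes $0$ and $\pm1$, and $T'(0)>0$.

For a multilinear polynomial $\pi$ in $2|I|$ variables and a real $\kappa$,
$$
H_I\cdot\big(1+\kappa\,\pi(T(a_I),T(b_I))\big)=4^{-|I|}\sum_{\sigma\in\{\pm1\}^{2|I|}}\Big(1+\kappa\,\pi\Big(\frac{\sigma}{\tanh\delta}\Big)\Big)e^{\delta\sigma\cdot(a_I,b_I)}. \tag{5.1}
$$
This follows monomial by monomial from
$$
\cosh(\delta y)=\frac12\sum_{\sigma=\pm1}e^{\delta\sigma y},\qquad\cosh(\delta y)\,T(y)=\frac12\sum_{\sigma=\pm1}\frac{\sigma}{\tanh\delta}\,e^{\delta\sigma y}.
$$
As $\kappa\to0$, all coefficients in (5.1) tend to $4^{-|I|}$. This will give admissibility.

### 5.1. Case 1. The clipped attack

**Theorem 5.1.** *Fix rationals $0<\gamma<R$, $\epsilon>\epsilon^*$ and $\epsilon_{\max}\ge2\epsilon$. Given a rational $(R,\gamma)$-net and a rational input $x$, it is PSPACE-hard to decide whether the clipped attack succeeds. This holds even if $x+\epsilon v$ is promised to be classified as $t$. There are also such instances with $n$ pixels and at most $n$ classes on which the first success occurs after $2^{\Omega(n)}$ iterations.*

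*Proof.* Fix a one-tape Turing machine that decides a PSPACE-complete language in polynomial space and returns to the first cell to accept. Encode each tape cell, with the state of the head if it is present, by a constant number of bits. Add a bit, numbered $1$, that starts at $-1$ and becomes $+1$ when the first cell shows the accepting state.

An input to the machine then gives, in polynomial time, a word $s^{(0)}\in\{\pm1\}^r$ and an update map $f:\{\pm1\}^r\to\{\pm1\}^r$. The machine accepts if and only if the first bit of some $f^m(s^{(0)})$ is $+1$. Each $f_i$ depends only on the bits in a set $I_i\ni i$ of size at most a constant $\nu$.

Take $\delta=\tau/(2\nu)$, and define
$$
F_0(a,b)=\sum_{i=1}^rH_{I_i}(a,b)\,\big(1-\kappa\,T(b_i)f_i(T(a))\big),\qquad F_1(a,b)=F_0(b,a).
$$
By (5.1), this pair is admissible, with $K\le4^\nu r$, for a small rational $\kappa>0$ that does not depend on $r$.

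At $(a,b)=(s,0)$, we have $T(b)=0$, and all $b$-derivatives of $H_{I_i}$ vanish. Hence $F_0=O(r)$ and
$$
\partial_{a_l}F_0=s_l\,\delta\tanh\delta\sum_{i:\,l\in I_i}H_{I_i},\qquad\partial_{b_l}F_0=-\kappa\,T'(0)\,H_{I_l}\,f_l(s).
$$
So a sign step for $F_0$ sends $(s,0)$ to $(0,f(s))$. By symmetry, a sign step for $F_1$ sends $(0,s)$ to $(f(s),0)$. Since $H_I\ge1$, the sequence starting at $(s^{(0)},0)$ is an orbit with bound $B=O(r)$.

Apply Theorem 4.1 with $\ell\cdot z=a_1+b_1$ and $x=\iota(z^{(0)})$. By (4.3), the iterates stay within distance $2$ of $x$, so clipping never acts. By (4.2), $x^{(m)}$ is classified as $t$ exactly when the first bit of $f^m(s^{(0)})$ is $+1$. The promise is (4.6).

The reduction takes polynomial time. Indeed, $B$, $C$, $1/\omega$, $1/\zeta$ and $1/\rho$ can be chosen to be integers bounded by a polynomial in $r$. The coefficients of $P$ and $Q$ come from a fixed finite list of positive constants, each a rational expression in exponentials of rationals. Since $\|\Pi^{-1}\|_\infty\le2/\zeta$, it suffices to compute the $\theta_j$ to $O(\log r)$ bits in order to find $o'$.

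For the last claim, use instead a machine that runs a binary counter on its tape and accepts on overflow. It takes $2^{\Omega(r)}$ steps, while $n=2r+2K+3=O(r)$. ∎

### 5.2. Case 2. The unclipped attack

**Theorem 5.2.** *Fix rationals $0<\gamma<R$ and $\epsilon>\epsilon^*$, and a recursively enumerable set $S$ of positive integers. There are a rational $(R,\gamma)$-net, rational vectors $x_0,x_1$, and $\rho>0$ such that the following holds for every integer $N\ge1$ and every input $x$ with $\|x-x_0-Nx_1\|_\infty\le\rho$.*

1. *If $N\in S$, the attack (2.1) succeeds and $\hat y_t\to1$.*
2. *If $N\notin S$, no iterate is classified as $t$, and $\hat y_t\to0$.*
3. *In both cases, $x+\epsilon v$ is classified as $t$.*

*In particular, there is one fixed $(R,\gamma)$-net on which success from a given rational input is undecidable.*

*Proof.* We use counter machines. Such a machine has finitely many instructions and counters $n_1,\dots,n_J\ge0$. In one move it reads its current instruction and which counters are zero. It then selects the next instruction and adds $-1$, $0$ or $1$ to each counter, never decreasing a zero counter. For every recursively enumerable $S$, some counter machine started at $(N,0,\dots,0)$ reaches its halting instruction if and only if $N\in S$ [12].

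Let the halting instruction repeat forever without changing $n_1,\dots,n_J$. Add a counter $n_0$ that is never tested and may be negative. It starts at $-1$, decreases in each move before halting, and increases in each move afterwards.

**Step 1. Counters made of pixels.** Between moves, store $n_j$ in three pixels as $c_j=2n_j(1,1,1)$. Write $\bar c_j$ for their mean. The vectors
$$
h_1=(-2,1,1),\qquad h_2=(1,-2,1),\qquad h_3=(1,1,-2)
$$
are orthogonal to $(1,1,1)$, but their sign vectors add up to $(1,1,1)$. So terms of the loss that do not depend on the value of a counter can still move it.

One move will take six steps. To increase a counter, add the signs of $h_1,h_2,h_3,h_1,h_2,h_3$ in turn. To decrease it, use their negatives. To keep it, use $h_1,-h_1$ three times.

The first $J$ bits of the word $s\in\{\pm1\}^r$ are flags, with $s_j=+1$ meaning that counter $j$ is zero. The other bits record the instruction, the position within the six steps, and the move in progress. The move is chosen from the instruction and the flags at the first of the six steps. This defines functions $f_i(s)\in\{\pm1\}$ and $h^j(s)\in\{\pm h_1,\pm h_2,\pm h_3\}$, which we extend arbitrarily to unused words. One step is the simultaneous update
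$$
\begin{aligned}
s_j&\leftarrow\mathrm{sign}(\tfrac12-\bar c_j)&&(1\le j\le J),\\
s_i&\leftarrow f_i(s)&&(J<i\le r),\\
c_j&\leftarrow c_j+\mathrm{sign}\,h^j(s)&&(0\le j\le J).
\end{aligned} \tag{5.2}
$$

Each step changes $\bar c_j$ by $\pm\frac13$. A flag read at the start of a move was written one step earlier, when $\bar c_j=2n_j\pm\frac13$. It is therefore $+1$ exactly when $n_j=0$. We set the initial flags correctly; they are the same for all $N\ge1$. So (5.2) simulates the machine.

Throughout every run,
$$
\bar c_j\in\tfrac13\mathbb Z,\qquad|c_{jl}-\bar c_j|\le8,\qquad\bar c_j\ge0\ \text{ for }j\ge1. \tag{5.3}
$$
The middle bound holds because $c_{jl}-\bar c_j$ vanishes every six steps and changes by at most $\frac43$ per step.

**Step 2. The two losses.** Take $\delta=\tau/(4r)$ and $H=H_{\{1,\dots,r\}}$. For rationals $\kappa,\eta\in(0,\frac12)$, put
$$
E_{jl}=e^{\eta(c_{jl}-\bar c_j)},\qquad Z_j=e^{-\eta^2\bar c_j},\qquad
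\varphi_i=\begin{cases}Z_i-e^{-\eta^2/2},&1\le i\le J,\\ f_i(T(a)),&J<i\le r,\end{cases}
$$
and
$$
G=1+\sum_{j=1}^JZ_j+\sum_{j=0}^J\sum_{l=1}^3\big(1-\kappa\,h^j_l(T(a))\big)E_{jl}-\kappa\sum_{i=1}^rT(b_i)\,\varphi_i.
$$
Here $h^j_l$ is the $l$-th entry of $h^j$. Define
$$
F_0(a,b,c)=H\,G,\qquad F_1(a,b,c)=F_0(b,a,c).
$$

Collect the terms of $G$ according to the factors $1$, $Z_j$ and $E_{jl}$. Each factor is multiplied by an expression $1+\kappa\pi(T(a),T(b))$, where $\pi$ is multilinear with coefficients bounded independently of $\kappa$ and $\eta$. By (5.1), $F_0$ and $F_1$ have the same exponents, and all their coefficients are $4^{-r}(1+O(\kappa))$. The exponents have $\ell_1$ norm at most $\tau/2+4\eta/3$. Hence the pair is admissible once $\kappa$ and $\eta$ are small.

**Step 3. The gradients.** Consider a point $(s,0,c)$ with $c$ satisfying (5.3). There we have $E_{jl}=1+O(\eta)$, $0<Z_j\le1$ for $j\ge1$, and $1\le G\le O(1)$. All implied constants are independent of $\kappa$, $\eta$ and the point. Since $T(b)=0$ and $\nabla_bH=0$,
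$$
\begin{aligned}
H^{-1}\partial_{a_i}F_0&=s_i\,G\,\delta\tanh\delta+O(\kappa),\\
H^{-1}\partial_{b_i}F_0&=-\kappa\,T'(0)\,\varphi_i,\\
H^{-1}\partial_{c_{jl}}F_0&=\eta\sum_{l'=1}^3\big(1-\kappa h^j_{l'}(s)\big)E_{jl'}\big(\mathbf 1_{l'=l}-\tfrac13\big)+O(\eta^2)\\
&=-\kappa\eta\,h^j_l(s)+O(\eta^2).
\end{aligned}
$$
The last equality uses $\sum_{l'}h^j_{l'}(s)=0$.

First fix $\kappa$ so small that the error in the first line is at most half of the main term. Then fix $\eta$ so small that the same holds in the last line, which is possible because $|h^j_l(s)|\ge1$.

For $i>J$ we have $\varphi_i=f_i(s)=\pm1$. For $i\le J$, the number $\varphi_i$ has the sign of $\frac12-\bar c_i$. It is bounded away from zero, because $\bar c_i\le\frac13$ or $\bar c_i\ge\frac23$.

Thus a sign step for $F_0$ sends $(s,0,c)$ to $(0,s',c')$, where $(s',c')$ is the update (5.2). By symmetry, a sign step for $F_1$ sends $(0,s,c)$ to $(s',0,c')$. Since $H=\cosh^r\delta$ at these points, every run is an orbit with a bound $B$ that does not depend on $N$.

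**Step 4. Conclusion.** Apply Theorem 4.1 with $\ell\cdot z=\bar c_0/2$. The starting point $z^{(0)}$ is a rational affine function of $N$, so $\iota(z^{(0)})=x_0+Nx_1$ for rational $x_0,x_1$.

If $N\in S$, then $\ell\cdot z^{(m)}\to+\infty$. If $N\notin S$, then $\ell\cdot z^{(m)}=-1-m/6$ for all $m$. Claims 1 and 2 now follow from (4.2) and (2.2), and claim 3 is (4.6). Taking $S$ to be undecidable gives the last statement. ∎

On this net, no computable function of $N$ bounds the number of iterations that the successful attacks need. Likewise, no computable stopping rule can end every failing attack without also ending a successful one prematurely. Yet Theorem 3.1 applies to the same net. If we take $\epsilon<1.001\,\epsilon^*$ in the construction, then replacing $\epsilon$ by $0.999\,\epsilon$ makes the attack succeed from every input, at a geometric rate.

### 5.3. Remarks on the pixel range and on ReLU layers

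Theorem 5.1 also holds with pixels confined to $[0,1]$, after a change of scale. Let $M$ be an integer bounding all coordinates of all iterates in absolute value. Replace
$$
x\ \text{ by }\ \Big(\tfrac12\mathbf 1+\frac{x}{2M},\ \tfrac12\mathbf 1-\frac{x}{2M}\Big),\qquad W\ \text{ by }\ M\,(W,\,-W),
$$
and divide $\epsilon$ and $\epsilon_{\max}$ by $2M$. The logits along the attack are unchanged, and all iterates lie in the unit cube. The new net is a $(2MR,2M\gamma)$-net, so $\epsilon/\epsilon^*$ is unchanged.

Since $Wx=W\,\mathrm{ReLU}(x)-W\,\mathrm{ReLU}(-x)$, both hardness theorems also apply to the two-layer ReLU nets considered in [4].

## 6. Concluding Remarks

For a linear layer followed by softmax, the targeted IFGSM is guaranteed to succeed exactly when $\epsilon<R^{-1}\ln\frac{R+\gamma}{R-\gamma}$. Rational parameters never give equality, because $e^{\epsilon R}$ is then irrational. So for every rational choice of $R$, $\gamma$ and $\epsilon$, success on $(R,\gamma)$-nets is either automatic or undecidable. The difficulty belongs entirely to the attack, since an adversarial example can be found by linear programming.

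These are worst-case results, and we do not claim that trained nets behave in this way. We have not determined the least number of classes needed for undecidability, or the corresponding threshold for attacks with momentum.
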